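\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Short convergence proofs for a family of spectral gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Dai, Huang and Liu studied gradient methods whose stepsize lies anywhere between the two Barzilai--Borwein stepsizes. For strictly convex quadratics they proved $R$-linear convergence in any dimension and, under a starting condition, $R$-superlinear convergence in dimension two. We give short self-contained proofs of both results. The linear rate follows from a scalar inequality and one application of Jensen's inequality to $g^TA^{-p}g$, where $g$ is the gradient, $A$ is the Hessian and $p$ is large. No induction over eigenvalues or compactness argument is needed, and the constants depend only on the condition number. The superlinear rate is obtained by bounding the gradient by the smaller of its components two iterations earlier.
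\end{abstract}

\section{Introduction}

We are concerned with the quadratic problem
\begin{equation}\label{prob}
  \min_{x\in\mathbb{R}^n}~f(x)=\frac12x^TAx-r^Tx,
\end{equation}
where $A$ is symmetric positive definite with condition number $\kappa$, and with the gradient iteration
\begin{equation}\label{iter}
  x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),\qquad k\ge1.
\end{equation}
Writing $s=x_k-x_{k-1}$ and $y=g_k-g_{k-1}$, the long and short stepsizes of Barzilai and Borwein (BB) \cite{BB} are
\[
  \alpha_k^{BB1}=\frac{s^Ts}{s^Ty},\qquad \alpha_k^{BB2}=\frac{s^Ty}{y^Ty}.
\]
Dai, Huang and Liu \cite{DHL} introduced the family
\begin{equation}\label{family}
  \alpha_k=\gamma_k\alpha_k^{BB1}+(1-\gamma_k)\alpha_k^{BB2},\qquad \gamma_k\in[0,1],\quad k\ge2,
\end{equation}
in which $\gamma_k$ may change arbitrarily from one iteration to the next. They gave it a least squares interpretation and proved two convergence theorems: the rate is $R$-superlinear for $n=2$ under a condition on $g_1$ and $g_2$, and it is $R$-linear for every $n$.

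The analysis for $n=2$ goes back to \cite{BB}, where a linear recurrence for the logarithm of the ratio of the gradient components appears. Dai \cite{Dai13} showed that the BB method takes a superlinear step within any three consecutive steps. For the family \eqref{family} the recurrence has a bounded perturbation. Following Dai, Al-Baali and Yang \cite{DAY}, the proof in \cite{DHL} shows that its solution grows exponentially, proves by a case analysis that large values of both signs occur in every five steps, and then estimates the two components separately.

For general $n$, Raydan \cite{Raydan} proved convergence of the BB method, and Dai and Liao \cite{DL} obtained the $R$-linear rate, by induction over the eigenvalues. Dai \cite{Dai03} extended the argument to all stepsizes with his Property~(A). The proof in \cite{DHL} checks that property and invokes Dai's theorem, which contains the real work. Related arguments treat harmonic stepsizes \cite{FHK} and Hilbert spaces \cite{AK}. Li and Sun \cite{LS} found a shorter induction, with a recursively defined constant for each eigenvalue, which gives the factor $1-1/\kappa$; Li and Huang \cite{LH} extended it to other stepsizes. Recently, Yang and Yuan \cite{YY1} determined the sharp factor $(\kappa-1)/(\kappa+1)$ for the two BB stepsizes. They also gave two further proofs of $R$-linear convergence for fixed stepsize rules. One deduces it from Raydan's theorem by compactness \cite{YY2}. The other combines a Lyapunov function of the two extreme components with compactness and an induction over subsets of the spectrum \cite{YY3}.

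Our aim is to prove the theorems of \cite{DHL} with less machinery. The main observation is that, for large $p$, the quantity $V_k=g_k^TA^{-p}g_k$ satisfies
\[
  V_{k+1}\le(1-1/\kappa)^2\,V_k+\eta\,V_{k-1}
\]
with $\eta$ as small as we please. This treats all components at once and gives $R$-linear convergence immediately. Giving priority to the small eigenvalues is the idea behind \cite{Raydan,DL,LS}, and regarding squared components as probability weights is due to Akaike \cite{Akaike}. To our knowledge, the use of one large negative power of $A$ in place of the induction is new. For $n=2$ we keep the recurrence and its growth estimate from \cite{DAY,DHL}, and replace the sign analysis and the separate component estimates by a single inequality.

Section 2 disposes briefly of the least squares interpretation. Section 3 contains the two convergence proofs, which are independent of each other and use none of the results cited above. Section 4 concludes.

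\section{Quasi-Newton property}

For completeness we include \cite[Theorem 1]{DHL}. The proof is a condensed form of the calculation given there. Throughout, $\|\cdot\|$ is the Euclidean norm.

\begin{theorem}\label{th1}
If $s^Ty>0$ and $\alpha_k$ is given by \eqref{family}, then for some $\tau\in[0,1]$ it is the unique minimizer over $\alpha>0$ of
\[
  \phi_\tau(\alpha)=\|\tau(\alpha^{-1}s-y)+(1-\tau)(s-\alpha y)\|^2.
\]
\end{theorem}
\begin{proof}
Since $\phi_\tau(\alpha)=(\tau/\alpha+1-\tau)^2\|s-\alpha y\|^2$, its derivative is the positive number $2(\tau/\alpha+1-\tau)/\alpha^2$ times
\[
  \psi(\tau,\alpha)=(1-\tau)\,y^Ty\,\alpha^2(\alpha-\alpha_k^{BB2})+\tau\,s^Ty\,(\alpha-\alpha_k^{BB1}).
\]
As $\psi(0,\alpha_k)\ge0\ge\psi(1,\alpha_k)$, we can choose $\tau$ with $\psi(\tau,\alpha_k)=0$. The function $\psi(\tau,\cdot)$ is negative on $(0,\alpha_k^{BB2})$ and strictly increasing on $[\alpha_k^{BB2},\infty)$. Hence it is negative to the left of $\alpha_k$ and positive to the right.
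\end{proof}

\section{Convergence analysis}

Apply \eqref{iter} and \eqref{family} to problem \eqref{prob}, with any first stepsize $\alpha_1>0$, stopping if a gradient vanishes. After rotating the coordinates and scaling $f$, we may take
\[
  A=\mathrm{diag}\{\lambda_1,\ldots,\lambda_n\},\qquad 1=\lambda_1\le\cdots\le\lambda_n=\kappa.
\]
We have $g_{k+1}=(I-\alpha_kA)g_k$. Since $s=-\alpha_{k-1}g_{k-1}$ and $y=As$,
\begin{equation}\label{range}
  \frac1\kappa\le\frac{g_{k-1}^TAg_{k-1}}{g_{k-1}^TA^2g_{k-1}}\le\alpha_k\le
  \frac{g_{k-1}^Tg_{k-1}}{g_{k-1}^TAg_{k-1}}\le1,\qquad k\ge2,
\end{equation}
and consequently
\begin{equation}\label{crude}
  \|I-\alpha_kA\|\le\kappa-1,\qquad k\ge2.
\end{equation}
If $\kappa=1$ the method terminates within two steps, so we assume $\kappa>1$.

\subsection{Two-dimensional case}

Let $n=2$. As in \cite{DHL}, suppose that
\begin{equation}\label{init}
  g_1^{(i)}\ne0,\quad g_2^{(i)}\ne0,\qquad i=1,2,
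\end{equation}
and put
\[
  M_k=\log\frac{(g_k^{(1)})^2}{(g_k^{(2)})^2},\qquad
  \xi_k=M_k+(\theta-1)M_{k-1},\qquad \theta=\frac{1+\sqrt7\,\mathrm{i}}2.
\]
Note that $\theta(\theta-1)=-2$ and $|\theta|=|\theta-1|=\sqrt2$.

\begin{lemma}\label{lm1}
Under \eqref{init}, no gradient has a zero component, and for $k\ge1$,
\begin{gather}
  0\le M_{k+2}-M_{k+1}+2M_k\le2\log\kappa,\label{rec}\\
  \|(I-\alpha_{k+1}A)g_k\|\le(\kappa-1)\min\{|g_k^{(1)}|,|g_k^{(2)}|\}.\label{small}
\end{gather}
\end{lemma}
\begin{proof}
Write $g_k=(u,v)^T$ and $I-\alpha_{k+1}A=\mathrm{diag}\{a,-b\}$, so that $\kappa a+b=\kappa-1$. If $uv\ne0$, the outer inequalities in \eqref{range} for $\alpha_{k+1}$ are strict, so $a,b>0$. The first claim follows by induction. The two inner inequalities say exactly that
\begin{equation}\label{balance}
  bv^2\le au^2\le\kappa\,bv^2.
\end{equation}
This proves \eqref{rec}, whose middle term equals $2\log\bigl(au^2/(bv^2)\bigr)$. It also shows that $a^2u^2+b^2v^2$ is at most $a(a+b)u^2$ and at most $b(\kappa a+b)v^2$. Both coefficients are at most $(\kappa a+b)^2$, which proves \eqref{small}.
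\end{proof}

The next theorem contains \cite[Theorem 2]{DHL}, where it is assumed that $|\xi_2|>8\log\kappa$ and $\gamma_k\in(0,1)$.

\begin{theorem}\label{th2}
Let $\gamma_k\in[0,1]$ be arbitrary. If \eqref{init} holds and $\delta:=|\xi_2|-5\log\kappa>0$, then
\begin{equation}\label{three}
  \|g_{k+3}\|\le(\kappa-1)^3\exp\Bigl(-\frac\delta5\,2^{(k-1)/2}\Bigr)\|g_k\|,\qquad k\ge2.
\end{equation}
In particular, $\|g_k\|\to0$ $R$-superlinearly, with $R$-order at least $\sqrt2$.
\end{theorem}
\begin{proof}
Let $k\ge2$. Since $\xi_{k+1}-\theta\xi_k=M_{k+1}-M_k+2M_{k-1}$, we get from \eqref{rec} that
\[
  |\xi_{k+1}|-5\log\kappa\ge\sqrt2\,|\xi_k|-7\log\kappa\ge\sqrt2\,(|\xi_k|-5\log\kappa).
\]
Hence, if $j\in\{k,k+1\}$ is the index with the larger $|M_j|$,
\[
  2^{(k-1)/2}\delta\le|\xi_{k+1}|\le(1+\sqrt2)|M_j|\le\tfrac52|M_j|.
\]
Diagonal matrices commute, so $g_{j+2}=(I-\alpha_jA)(I-\alpha_{j+1}A)g_j$. By \eqref{crude} and \eqref{small},
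\[
  \|g_{j+2}\|\le(\kappa-1)^2\min\{|g_j^{(1)}|,|g_j^{(2)}|\}\le(\kappa-1)^2e^{-|M_j|/2}\|g_j\|.
\]
The one remaining step between $g_k$ and $g_{k+3}$ costs a factor of at most $\kappa-1$, and \eqref{three} follows. The factor in \eqref{three} is eventually less than one, so $\{\|g_k\|\}$ is bounded. Inserting this bound on the right of \eqref{three} gives $\|g_k\|=O(\exp(-\delta\,2^{k/2}/20))$.
\end{proof}

Some starting condition beyond \eqref{init} is necessary, as is well known for the BB method. Let $\gamma_k$ be constant and $g_1=(\sqrt q,1)^T$. Then $\alpha_2^{BB1}=2/(\kappa+1)$ for $q=1$, and $\alpha_2^{BB2}=2/(\kappa+1)$ for $q=\kappa$. By continuity, $\alpha_2=2/(\kappa+1)$ for some $q\in[1,\kappa]$. If $\alpha_1$ has this value too, then every step multiplies the moduli of both components by $(\kappa-1)/(\kappa+1)$, and the rate is only linear.

\subsection{$n$-dimensional case}

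The following is a quantitative form of \cite[Theorem 3]{DHL}.

\begin{theorem}\label{th3}
Let $n$ and $\gamma_k\in[0,1]$ be arbitrary. For every $\rho\in(1-1/\kappa,1)$ there is a constant $C$, depending only on $\kappa$ and $\rho$, such that
\[
  \|g_k\|\le C\rho^{k-3}\|g_2\|,\qquad k\ge3.
\]
Thus the method terminates or converges $R$-linearly.
\end{theorem}
\begin{proof}
Put $\sigma=1-1/\kappa$, $\beta=\rho^2-\sigma^2\in(0,1)$ and $\varepsilon=\beta\rho^2/\kappa^2$. Choose $p\ge2$ with $(1+\sigma)^{2-p}\le\varepsilon$. Then
\begin{equation}\label{scalar}
  (1-t)^2\le\sigma^2+\varepsilon t^p\qquad\text{for all }t\ge1/\kappa.
\end{equation}
Indeed, $|1-t|\le\sigma$ if $t\le1+\sigma$, and otherwise $(1-t)^2\le t^2\le\varepsilon t^p$.

Let $V_k=\sum_i\lambda_i^{-p}(g_k^{(i)})^2$. Jensen's inequality for the convex function $\lambda\mapsto\lambda^{-p}$, with weights $(g_{k-1}^{(i)})^2/\|g_{k-1}\|^2$, and \eqref{range} give
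\begin{equation}\label{jensen}
  \frac{V_{k-1}}{\|g_{k-1}\|^2}\ge\left(\frac{g_{k-1}^TAg_{k-1}}{\|g_{k-1}\|^2}\right)^{-p}\ge\alpha_k^p.
\end{equation}
For $k\ge3$ we apply \eqref{scalar} with $t=\alpha_k\lambda_i$, then $\|g_k\|\le\kappa\|g_{k-1}\|$ and \eqref{jensen}:
\begin{align*}
  V_{k+1}&=\sum_i\lambda_i^{-p}(1-\alpha_k\lambda_i)^2(g_k^{(i)})^2\\
  &\le\sigma^2V_k+\varepsilon\alpha_k^p\|g_k\|^2
  \le\sigma^2V_k+\beta\rho^2V_{k-1}.
\end{align*}
Adding $\beta V_k$ to both sides yields
\[
  V_{k+1}+\beta V_k\le\rho^2\,(V_k+\beta V_{k-1}).
\]
Finally, $\|g_k\|^2\le\kappa^pV_k$, and $V_3+\beta V_2\le\|g_3\|^2+\|g_2\|^2\le\kappa^2\|g_2\|^2$ by \eqref{crude}. The theorem follows with $C=\kappa^{1+p/2}$.
\end{proof}

The explicit constant gives an iteration bound. For $\kappa\ge2$ and $\rho=1-1/(2\kappa)$ we have $\sigma\ge1/2$ and $\varepsilon\ge1/(3\kappa^3)$, so $p=2+\log(3\kappa^3)/\log(3/2)$ is admissible. Hence, for a tolerance $\zeta\in(0,1)$, every method of the family reaches $\|g_k\|\le\zeta\|g_2\|$ within
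\[
  O\bigl(\kappa\log^2\kappa+\kappa\log(1/\zeta)\bigr)
\]
iterations, whatever the dimension and the spacing of the eigenvalues.

\section{Conclusions}

We have derived both convergence theorems of Dai, Huang and Liu directly from the stepsize bounds \eqref{range}. In dimension two, inequality \eqref{small} makes the sign of $M_k$ irrelevant and leads to a three-step estimate under a weaker starting condition. In any dimension, the Lyapunov function $V_k+\beta V_{k-1}$ contracts by a fixed factor at every step, although the method itself is nonmonotone. The latter proof uses only $1/\lambda_n\le\alpha_k\le\alpha_k^{BB1}$, so it covers every stepsize rule in that range. It bounds the asymptotic convergence factor by $1-1/\kappa$; it does not recover the sharper factor proved in \cite{YY1} for the two BB stepsizes, which is not part of the theorems of \cite{DHL}.

\end{document}
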